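# The speed of rational learning from market data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privately informed agents with smooth concave payoffs learn a bounded real state from noisy observations of their average action. Vives showed that the error is of order $t^{-1/6}$ when all distributions are normal and average private precision is finite. This paper finds the speed without normality. Suppose that private signals have monotone likelihood ratios (a weaker condition suffices). Suppose also that the squared Hellinger distance between the signal distributions of states $\varepsilon$ apart is of order $\omega(\varepsilon)$, where $\omega(\varepsilon)/\varepsilon^\gamma$ is nondecreasing for some $\gamma>0$. If the prior has a density and the public noise has finite variance and Fisher information, then the error after $t$ periods has exact order $\varepsilon_t$, where $\varepsilon_t\,\omega(\varepsilon_t)=1/\sqrt t$. Every exponent in $[1/6,1/2)$ occurs. With additive private errors, learning is never slower than $t^{-1/6}$. Under monotone likelihood ratios and further smoothness, Vives's constant also holds, with Fisher informations in place of precisions.

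**Key words:** Rational learning, social learning, speed of convergence, Hellinger distance

## 1. Introduction

Sandroni and Smorodinsky (1999) identified $t^{-1/2}$ as the critical speed for the merging of forecasts. Under absolute continuity, errors in predicting the near future vanish faster than $t^{-1/2}$, outside a set of periods of density zero. Accurate forecasts do not, however, imply accurate knowledge of the economy. When the data are produced by the learners themselves, prices may be easy to predict precisely because agents have almost stopped using their private information.

The benchmark for this effect, quoted by Sandroni and Smorodinsky, is due to Vives (1993). In his market the state is learned at the rate $t^{-1/6}$ if the average precision of private signals is finite, and at the rate $t^{-1/2}$ if a positive mass of agents know the state. Both rates come from a recursion for the variance of a normal posterior. This leaves open whether $t^{-1/6}$ is a property of rational learning or of the normal distribution, and what determines the speed in general.

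This paper answers these questions for a bounded real state and smooth, strictly concave payoffs in which action and state are complements. The public noise has finite variance throughout. Let $\omega(\varepsilon)$ be the order of the squared Hellinger distance between the signal distributions of two states $\varepsilon$ apart, and assume that $\omega(\varepsilon)/\varepsilon^\gamma$ is nondecreasing for some $\gamma>0$. There are three main findings.

1. Suppose that this distance can be detected by statistics that increase with the state, as it can under monotone likelihood ratios. Then, for every prior, the mean absolute error of the public belief is $O(\varepsilon_t)$, where
$$\varepsilon_t\,\omega(\varepsilon_t)=t^{-1/2}.\tag{1}$$
If the prior has a density and the public noise has finite Fisher information, no estimator based on the public record has an error of smaller order. In particular, $\omega(\varepsilon)=\varepsilon^\alpha$ gives the rate $t^{-1/(2+2\alpha)}$.

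2. If each signal is the state plus an independent error, learning is never slower than $t^{-1/6}$, whatever the prior and the error distribution. Under the conditions on the prior and the noise just given, the rate is exactly $t^{-1/6}$ whenever the private error has finite Fisher information. For log-concave errors this condition is also necessary.

3. For smooth models with monotone likelihood ratios, public precision is almost surely asymptotic to $(3J\rho^2I^2t)^{1/3}$. Here $I$ and $J$ are the Fisher informations of the private signal and the public noise, and $\rho$ measures how an agent's action responds to the state. The error in forecasting the average action is asymptotically normal with variance $1/(3Jt)$, regardless of the prior, the signals and the payoffs.

In the smooth case, therefore, forecasts converge at exactly the critical speed of Sandroni and Smorodinsky, and Vives's slow rate is the cube root of that speed.

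The earlier rate results known to me for this kind of model assume normality; see Vives (1993, 1997), Chamley (2004, chapter 3) and Amador and Weill (2012). General signal distributions have been studied with finitely many states and actions, for instance by Hann-Caruthers, Martynov and Tamuz (2018), Rosenberg and Vieille (2019) and Huang, Strack and Tamuz (2024). In the sequential models of the first two papers, speed depends on the tails of private beliefs. Here it depends on how well signals separate neighboring states.

Several tools are borrowed. Hellinger distances control likelihood ratios in Kabanov, Liptser and Shiryaev (1977). They determine rates of estimation from exogenous samples in Le Cam (1973) and Ibragimov and Has'minskii (1981), and the lower bound below adapts Le Cam's two-point method. Waeber, Frazier and Henderson (2013) track a concave functional of the posterior distribution function in noisy search. The new step is a pair of inequalities, valid at every belief, that bound from both sides how strongly equilibrium actions respond to private signals.

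Section 2 gives the intuition. Sections 3 and 4 describe the model and the meaning of a rate, and Section 5 introduces the measure of private information. Section 6 states the main results and examples. Section 7 treats convergence to equilibrium and finite populations. The longer proofs are in Section 8.

## 2. Motivating example

Each agent reports his conditional expectation of a state $\theta$, and everyone observes the average report plus noise. Suppose first that all variables are normal, with private precision $I$ and noise precision $J$. If public precision is $\tau_t$, an agent puts weight $I/(I+\tau_t)$ on his signal. Hence
$$\tau_{t+1}=\tau_t+J\Big(\frac{I}{I+\tau_t}\Big)^2,$$
and $\tau_t^3\sim3JI^2t$. This is Vives's calculation.

Now let private errors be uniform, and imagine that the public belief is spread over a short interval of length $\varepsilon$. Most signals are equally likely at all points of the interval, and agents who receive them report the public mean. A fraction of order $\varepsilon$ can rule out part of the interval, and they move their reports by an amount of order $\varepsilon$. The average report thus varies by about $\varepsilon^2$ across the interval. Detecting this through the noise takes about $\varepsilon^{-4}$ periods, which suggests the rate $t^{-1/4}$.

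This second calculation is only a heuristic. The posterior is not confined to a short interval and stays in no parametric family. Its shape determines the actions, which in turn determine its next shape. The proofs must therefore control arbitrary beliefs.

## 3. The basic set-up

The state $\theta\in[0,1]$ is drawn from a common prior $\pi_0$. In each period $t=0,1,\ldots$ there is a continuum of agents. Each observes the public history $(y_0,\ldots,y_{t-1})$ and a private signal $s$ in a standard Borel space. Given $\theta$, the signal has distribution $P_\theta$ and is independent of the history. Expectation under $P_\theta$ is written $E_\theta$.

An agent chooses an action $a_t(s)$ in a compact interval $X$; dependence on the history is suppressed. The average action and the public observation, or price, are
$$A_t(\theta)=E_\theta\,a_t(s),\qquad y_t=A_t(\theta)+u_t .$$
The noises $u_t$ are independent of each other, of the state and of the signals. They have a common density $n$, mean zero and finite variance.

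The payoff to action $a$ is
$$U(a,\theta)-r\,a\,y_t,\qquad r\ge0 .$$
The function $U$ is twice continuously differentiable, with $U_{aa}<0<U_{a\theta}$ on $X\times[0,1]$. For each $\theta$, the equation $U_a(a,\theta)=ra$ is assumed to have a solution $a^*(\theta)$ in the interior of $X$. This is the full-information equilibrium action. Its derivative is bounded and bounded away from zero.

The competitive market of Vives (1993) corresponds to revenue $\theta a$, a quadratic cost and $r>0$. The *prediction model* of Section 2 has $U=-(a-\theta)^2/2$, $r=0$ and, say, $X=[-1,2]$.

In equilibrium, $a_t(s)$ maximizes the expected payoff given the signal and the history, taking $A_t$ as given. Given the earlier rules, this is the first-order condition for maximizing
$$E\,U(a_t,\theta)-\tfrac r2E\,A_t(\theta)^2$$
over measurable $X$-valued rules. The functional is continuous and strictly concave on a weakly compact convex subset of $L^2$. So an equilibrium exists and is almost surely unique.

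The *public belief* $\pi_t$ is the distribution of $\theta$ given $y_0,\ldots,y_{t-1}$. Its mean is $\mu_t$ and its variance is $\sigma_t^2$.

## 4. Notions of convergence

Let $\varepsilon_t$ be a positive sequence tending to zero.

**Definition 1.** *The state is learned at least at the rate $\varepsilon_t$ if $E|\mu_t-\theta|=O(\varepsilon_t)$.*

**Definition 2.** *The state is learned at most at the rate $\varepsilon_t$ if*
$$\lim_{\eta\downarrow0}\ \limsup_{t\to\infty}\ \sup_{\hat\theta}\ \Pr\{|\hat\theta-\theta|\le\eta\varepsilon_t\}=0,$$
*where $\hat\theta$ ranges over measurable functions of $y_0,\ldots,y_{t-1}$.*

Definition 2 says that no use of the public record is likely to produce an error much smaller than $\varepsilon_t$. When both definitions hold, $\varepsilon_t$ is the *exact rate* of learning.

**Definition 3.** *A modulus is a continuous function $\omega$ on $[0,1]$, positive on $(0,1]$, such that $\omega(1)=1$ and $\omega(\ell)/\ell^\gamma$ is nondecreasing for some $\gamma>0$. Its rate is the sequence $\varepsilon_t\in(0,1]$, $t\ge1$, defined by (1).*

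The notation $x\asymp x'$ means that $x/x'$ lies between two positive constants.

## 5. A measure of private information

For two distributions with densities $f,f'$ with respect to a common measure, let
$$H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2,\qquad D(f,f')=\int\frac{(f-f')^2}{f+f'} .$$
The first is the squared Hellinger distance. The second, the Vincze–Le Cam discrimination, satisfies $H^2\le D\le2H^2$. Write $D(x,x')$ for $D(P_x,P_{x'})$.

The Fisher information of a density $f$ on the line is $4\int((\sqrt f)')^2$. It is infinite if $\sqrt f$ has no square-integrable weak derivative. If it equals $I<\infty$, the Cauchy–Schwarz inequality gives
$$D\big(f,f(\cdot-d)\big)\le 2H^2\big(f,f(\cdot-d)\big)\le Id^2/2.\tag{2}$$
The Fisher information of $n$ is denoted by $J$.

For states $x<x'$, pointwise maximization shows that
$$D(x,x')=\max_g\ \big\{2(E_{x'}g-E_xg)-E_xg^2-E_{x'}g^2\big\}.\tag{3}$$
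The maximum is over statistics $g(s)\in[-1,1]$. It is attained at $g=(f_{x'}-f_x)/(f_{x'}+f_x)$, where $f_x,f_{x'}$ are densities of $P_x,P_{x'}$.

Call $g$ *monotone* if its distribution under $P_\theta$ is nondecreasing in $\theta$ in the sense of first-order stochastic dominance. Let $D^\uparrow(x,x')$ be the supremum in (3) over monotone statistics.

Real signals have *monotone likelihood ratios* if they have densities with $f_\theta(s)f_{\theta'}(s')\ge f_{\theta'}(s)f_\theta(s')$ whenever $\theta<\theta'$ and $s<s'$. They are *additive* if $s=\theta+e$, with $e$ independent of $\theta$.

**Proposition 1.** *Under monotone likelihood ratios, $D^\uparrow=D$. For additive signals with any error distribution, there is $c>0$ such that $D^\uparrow(x,x')\ge c(x'-x)^2$ for all $x<x'$.*

*Proof:* In the first case, the maximizer in (3) is nondecreasing where it is defined, so it extends to a nondecreasing function of $s$. Since $P_\theta$ is stochastically nondecreasing in $\theta$, this statistic is monotone.

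In the second case, the derivative of $E_\theta\tanh s$ is at least some $c_1\in(0,1]$ on $[0,1]$. The monotone statistic $g=\frac12c_1(x'-x)\tanh s$ gives a value of at least $\frac12c_1^2(x'-x)^2$ in (3). ∎

## 6. Main results

Fix a modulus $\omega$ with rate $\varepsilon_t$. Consider the following conditions, each required for all $x<x'$ and some positive constant:
$$D^\uparrow(x,x')\ge c_0\,\omega(x'-x),\tag{L}$$
$$D(x,x')\le C_0\,\omega(x'-x).\tag{U}$$

**Proposition 2.** *Under (L), there is a constant $C$, independent of the prior, such that $E|\mu_t-\theta|\le C\varepsilon_t$ for all $t\ge1$.*

**Proposition 3.** *Assume (L) and (U). If the prior has a density and $J<\infty$, then the state is learned at most at the rate $\varepsilon_t$. Hence $\varepsilon_t$ is the exact rate of learning.*

Both proofs are in the Appendix. Neither result needs a smooth prior or smooth signal densities. Under monotone likelihood ratios, (L) and (U) together say only that $H^2(P_x,P_{x'})\asymp\omega(x'-x)$.

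**Corollary 1.** *Let signals be additive.*

1. *For every prior and every distribution of $e$, the state is learned at least at the rate $t^{-1/6}$.*

*Suppose in addition that the prior has a density and $J<\infty$.*

2. *If $e$ has a density with finite Fisher information, the exact rate is $t^{-1/6}$.*
3. *If $e$ has a log-concave density $f$, there is a modulus $\omega(\ell)\asymp H^2(f,f(\cdot-\ell))$, and its rate $\varepsilon_t$ is exact. Moreover $\varepsilon_t\ge t^{-1/4}$, and $\varepsilon_t=o(t^{-1/6})$ if and only if $f$ has infinite Fisher information.*

The next result sharpens the rate to an asymptotic formula.

**Definition 4.** *The model is smooth if the following hold.*

1. *The prior has a positive continuous density on $[0,1]$, and $U$ is three times continuously differentiable.*
2. *Signals are real and have positive densities $f_\theta$ with respect to a common measure $\nu$. The function $\log f_\theta(s)$ is twice continuously differentiable in $\theta$. Both derivatives are bounded in absolute value by a function $M(s)$ with $E_0e^{kM}<\infty$ for every $k$.*
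3. *The score $\lambda(s,\theta)=\partial_\theta\log f_\theta(s)$ is nondecreasing in $s$, and $I(\theta)=E_\theta\lambda(s,\theta)^2>0$ for every $\theta$.*
4. *The density $n$ is positive, and $\log n$ has bounded continuous second and third derivatives.*

Normal and logistic signals qualify, as do binary signals whose success probability is smooth, interior and has a positive derivative. The noise may be normal, logistic, or Student with finite variance. Let $\rho(\theta)=-U_{a\theta}/U_{aa}$, evaluated at $(a^*(\theta),\theta)$.

**Proposition 4.** *In a smooth model, the following hold conditionally on $\theta$, for almost every $\theta$.*

1. *Almost surely,*
$$\frac{1}{\sigma_t^2}\sim\big(3J\rho(\theta)^2I(\theta)^2\,t\big)^{1/3},$$
*and the standardized public belief converges in total variation to $N(0,1)$.*
2. *The standardized error $(\mu_t-\theta)/\sigma_t$ converges in distribution to $N(0,1)$.*
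3. *The scaled forecast error $\sqrt t\,\big(A_t(\theta)-\int A_t\,d\pi_t\big)$ converges in distribution to $N(0,1/(3J))$.*

Better private signals thus speed up learning about the state, but leave the asymptotic accuracy of price forecasts unchanged.

The examples below show the range of possible rates and the role of the hypotheses. In the first two, the prior has a density and $J<\infty$.

*Example 1. Every exponent strictly between $1/6$ and $1/2$ occurs.*

Let signals be additive, with the gamma error density $f(z)\propto z^{\alpha-1}e^{-z}$ on $z>0$, where $0<\alpha<2$. Put $\ell=x'-x$. The monotone statistic $g=-1_{\{s<x'\}}$ gives $D^\uparrow(x,x')\ge\Pr\{e<\ell\}\asymp\ell^\alpha$. Splitting the Hellinger integral at $2\ell$ gives
$$H^2\big(f,f(\cdot-\ell)\big)\le2\Pr\{e<2\ell\}+\ell^2\int_\ell^\infty((\sqrt f)')^2=O(\ell^\alpha).$$
The exact rate is therefore $t^{-1/(2+2\alpha)}$. Uniform errors are log-concave and have $H^2\asymp\ell$, so Corollary 1 also confirms the rate $t^{-1/4}$ suggested in Section 2.

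*Example 2. The same rates fill the gap between Vives's two cases.*

Each agent observes his own precision $\tau$, drawn independently of $\theta$, and a normal signal with mean $\theta$ and precision $\tau$. For each $\tau$, the maximizer in (3) increases in the normal signal. Hence
$$D^\uparrow(x,x+\ell)=D(x,x+\ell)\asymp E\big(1-e^{-\tau\ell^2/8}\big)\asymp E\min\{1,\tau\ell^2\}.$$
If $0<E\tau<\infty$, the exact rate is $t^{-1/6}$. If $\Pr\{\tau>z\}=z^{-\alpha/2}$ for $z\ge1$, with $0<\alpha<2$, it is $t^{-1/(2+2\alpha)}$. A positive mass of perfectly informed agents corresponds to the endpoint $\alpha=0$, which Definition 3 excludes.

*Example 3. In (L), $D^\uparrow$ cannot be replaced by $D$.*

Take the prediction model with the uniform prior. Put $z=2\theta-1$ and
$$k_1=z^2,\qquad k_2=z^3-\tfrac35z,\qquad k_3=z^5-\tfrac37z .$$
There are six signals $(j,\pm)$, with probabilities $(2\pm k_j)/12$. The curve $(k_1,k_2,k_3)$ is injective and its derivative never vanishes, so $D(x,x')\asymp(x'-x)^2$. However, $Ez=E[zk_j]=0$ for each $j$. Every agent therefore chooses $1/2$, and the public belief never moves. This failure is akin to the confounded learning of Smith and Sørensen (2000).

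Finally, Proposition 3 needs some condition on the prior. If the prior has an atom, guessing that atom is exactly right with positive probability. At such a state the true distribution of prices is absolutely continuous with respect to the public's, which is the case considered by Sandroni and Smorodinsky.

## 7. Applications to equilibrium and to finite populations

The rate of learning is also the average rate at which behavior approaches the full-information equilibrium.

**Corollary 2.** *Under the assumptions of Proposition 3, for large $T$,*
$$\frac1T\sum_{t<T}E\,|a_t(s)-a^*(\theta)|\asymp\varepsilon_T .$$

The continuum of agents is not essential. Let $r=0$, and suppose that a fixed number $N\ge1$ of new agents act in each period, with conditionally independent signals. The public observes the average of their actions plus $u_t$. For $N=1$ this is sequential social learning with noisy observation of actions.

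**Proposition 5.** *Proposition 2 holds in the model with $N$ agents. Proposition 3 also holds if $n$ is positive and continuously differentiable and*
$$J^*=\sup_{|d|\le\operatorname{diam}X}\int\frac{n'(u)^2}{n(u+d)}\,du<\infty .$$

The last condition holds for normal and logistic noise. With such noise, and under (L) and (U) with a prior density, one agent per period learns at the same order of speed as a continuum.

## 8. Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend neither on the period nor on the current belief.

In statements about a single period, fix the history and drop the index $t$. Then $E$ is expectation given that history, $\pi$ is the current belief, and $\pi'$ is the next belief.

Let $m$ solve $E\,U_a(m,\theta)=rm$. This is the equilibrium action when private signals are ignored. It lies in $[a^*(0),a^*(1)]$, so its distance from the boundary of $X$ is at least a fixed positive number. Define
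$$\xi(\theta)=U_a(m,\theta)-rm,\qquad b(s)=a(s)-m,\qquad B(\theta)=A(\theta)-m,\qquad w=E\,b(s)^2 .$$
Then $E\xi=0$ and $c\le\xi'\le C$. Consequently,
$$|m-a^*(\theta)|\le C|\xi(\theta)|\le C\int|\theta-\theta'|\,\pi(d\theta').\tag{4}$$
The number $w$ measures the use of private information. Lemma A.3 bounds it from below and Lemma A.4 from above.

**Lemma A.1.** *At every belief, $cw\le E[\xi B]$ and $E\big[E[\xi\mid s]^2\big]\le Cw$.*

*Proof:* The expected payoff of an agent with signal $s$ has second derivative in $[-C,-c]$. Its derivative at $m$ is
$$z(s)=E[\xi-rB\mid s].$$
So $b$ has the sign of $z$, and $|z|\ge c|b|$. Also $|z|\le C|b|$. For an interior action this follows from the first-order condition. For a boundary action it holds because $|b|\ge c$ and $z$ is bounded.

Since $E[b\mid\theta]=B$,
$$cw\le E[zb]=E[\xi B]-rE[B^2]\le E[\xi B].$$
In $L^2$ norms, $\|E[\xi\mid s]\|\le\|z\|+r\|B\|\le C\|b\|$. ∎

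For $x<x'$, let $\kappa(x,x')=\pi[0,x]\cdot\pi[x',1]$.

**Lemma A.2.** *At every belief, $w\ge c\,\kappa(x,x')^2(x'-x)^2D^\uparrow(x,x')$.*

*Proof:* Assume $\kappa=\kappa(x,x')>0$. Let $g$ be a monotone statistic whose value $d$ in (3) is positive. The function $G(\theta)=E_\theta g$ is nondecreasing. Let $G_-$ and $G_+$ be its conditional means under $\pi$ on $[0,x]$ and $[x',1]$, and put $h=G_+-G_-$. Then $h\ge G(x')-G(x)$, so (3) gives
$$d\le2h,\qquad E_xg^2\le2h .$$

Both $2g+g^2$ and $2g-g^2$ are nondecreasing functions of $g$ on $[-1,1]$. Stochastic monotonicity therefore implies
$$|E_\theta g^2-E_xg^2|\le2|G(\theta)-G(x)|.$$
On each of $[0,x]$, $(x,x')$ and $[x',1]$, the conditional mean of $|G(\theta)-G(x)|$ is at most $h$. Hence $Eg^2\le4h$.

Since $E\xi=0$,
$$E[\xi g]=\iint_{\theta<\theta'}\big(\xi(\theta')-\xi(\theta)\big)\big(G(\theta')-G(\theta)\big)\,\pi(d\theta)\pi(d\theta')\ge c(x'-x)\kappa h .$$
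The inequality keeps only the pairs with $\theta\le x$ and $\theta'\ge x'$. By Cauchy–Schwarz,
$$E\big[E[\xi\mid s]^2\big]\ge\frac{E[\xi g]^2}{Eg^2}\ge c\,\kappa^2(x'-x)^2d .$$
Take the supremum over $g$ and apply Lemma A.1. ∎

Let $\gamma$ be as in Definition 3. Put $\beta_0=2/(2+\gamma)$, and fix $\beta$ with $\max\{\beta_0,1/2\}<\beta<1$. Define
$$q(x)=\pi[0,x]\cdot\pi(x,1],\qquad\Phi(\pi)=\int_0^1q(x)^\beta\,dx .$$
The functional $\Phi$ measures the width of the belief. In particular,
$$\iint|\theta-\theta'|\,\pi(d\theta)\pi(d\theta')=2\int_0^1q\le2\Phi(\pi).\tag{5}$$

**Lemma A.3.** *Under (L), $w\ge c\,\Phi(\pi)^2\,\omega(c\,\Phi(\pi))$ at every belief.*

*Proof:* Let $K=\sup_{x<x'}\kappa(x,x')^{\beta_0}(x'-x)$, and let $x_0$ be a median of $\pi$. For $x\ne x_0$, the value of $\kappa$ at the pair formed by $x$ and $x_0$ is at least $q(x)/2$. So $q(x)\le2(K/|x-x_0|)^{1/\beta_0}$. Because $\beta>\beta_0$,
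$$\Phi(\pi)\le\int_{\mathbb R}\min\big\{1,\,2(K/|x|)^{\beta/\beta_0}\big\}\,dx\le CK .$$

For any pair $x<x'$, put $\ell=x'-x$ and $\ell_1=\kappa^{\beta_0}\ell$. Definition 3, (L) and Lemma A.2 give
$$\ell_1^2\,\omega(\ell_1)\le\kappa^{\beta_0(2+\gamma)}\ell^2\omega(\ell)=\kappa^2\ell^2\omega(\ell)\le Cw .$$
Taking the supremum yields $K^2\omega(K)\le Cw$. Since $K\ge c\,\Phi(\pi)$, the claim follows. ∎

**Lemma A.4.** *At every belief, $E\,\Phi(\pi')\le\Phi(\pi)$ and*
$$w^2\le C\,\Phi(\pi)\big(\Phi(\pi)-E\,\Phi(\pi')\big).$$

*Proof:* If $q(x)=0$, the corresponding quantity for $\pi'$ is zero almost surely. Fix $x$ with $q(x)>0$. Let $g_0$ and $g_1$ be the densities of $y$ given $\theta\le x$ and given $\theta>x$. Let $\bar g$ be the unconditional density, and write $H^2=H^2(g_0,g_1)$.

By Bayes' rule, observing $y$ multiplies $q(x)$ by $Y=g_0(y)g_1(y)/\bar g(y)^2$. Concavity of $p(1-p)$ gives $EY\le1$, and direct integration gives $E\sqrt Y=1-H^2/2$. By Hölder's inequality,
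$$EY^\beta\le(E\sqrt Y)^{2-2\beta}(EY)^{2\beta-1}\le1-(1-\beta)H^2 .$$

Let $\Delta(x)=E[A\mid\theta>x]-E[A\mid\theta\le x]$. Actions are bounded and the noise has finite variance, so
$$\Delta(x)^2=\Big(\int y\,(g_1-g_0)\,dy\Big)^2\le H^2\cdot2\int y^2(g_0+g_1)\,dy\le CH^2 .$$
Integrating over $x$ gives
$$\Phi(\pi)-E\,\Phi(\pi')\ge c\int q^\beta\Delta^2 .$$

The covariance of $1_{\{\theta>x\}}$ and $A(\theta)$ is $q(x)\Delta(x)$. Hence, by Lemma A.1,
$$cw\le E[\xi B]=\int\xi' q\,\Delta\le C\int q^\beta|\Delta|\le C\Big(\Phi(\pi)\int q^\beta\Delta^2\Big)^{1/2}.$$
The last two displays prove the lemma. ∎

*Proof of Proposition 2:* Expectations are now unconditional. Let $\phi_t=E\,\Phi(\pi_t)$. By Lemma A.4 this sequence is nonincreasing, and Cauchy–Schwarz gives
$$Ew_t\le C\sqrt{\phi_t(\phi_t-\phi_{t+1})}.\tag{6}$$
The event $\{\Phi(\pi_t)\ge\phi_t/2\}$ contributes at least $\phi_t/2$ to the mean of $\Phi(\pi_t)$. Lemma A.3 therefore gives $Ew_t\ge c\,\phi_t^2\,\omega(c\phi_t)$. Together with (6),
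$$\phi_t-\phi_{t+1}\ge c\,\phi_t^3\,\omega(c\phi_t)^2 .$$

Suppose $\phi_t>0$. For $k<t$, convexity of $x^{-2}$ gives
$$\phi_{k+1}^{-2}-\phi_k^{-2}\ge\frac{2(\phi_k-\phi_{k+1})}{\phi_k^3}\ge c\,\omega(c\phi_t)^2 .$$
Sum over $k<t$ and decrease $c$ if necessary. The result is $c\phi_t\,\omega(c\phi_t)\le t^{-1/2}$, that is,
$$\phi_t\le C\varepsilon_t.\tag{7}$$
By (5), $E|\mu_t-\theta|\le2\phi_t$. None of the constants depends on the prior. ∎

The same estimates limit the total use of private information. This is the source of the lower bound.

**Lemma A.5.** *Under (L), $\sum_{k<t}Ew_k\le C/\omega(\varepsilon_t)$ for all $t\ge1$.*

*Proof:* For $j\ge1$, inequalities (6) and (7) and Cauchy–Schwarz give
$$\sum_{k=j}^{2j-1}Ew_k\le C\sqrt j\,\phi_j\le C\sqrt j\,\varepsilon_j=C/\omega(\varepsilon_j).$$
For $j\le t$, put $x=\varepsilon_j/\varepsilon_t$ and $z=\omega(\varepsilon_j)/\omega(\varepsilon_t)$. Then $xz=\sqrt{t/j}$ and $z\ge x^\gamma$. So $z\ge(t/j)^{\gamma/(2+2\gamma)}$.

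Summing the block bounds over the powers of two $j\le t$ thus gives a geometric series of total at most $C/\omega(\varepsilon_t)$. The remaining term $w_0$ is bounded. ∎

If $\pi$ has density $p$, extended by zero outside $[0,1]$, define for $\delta\in[0,1]$
$$R_\delta(\pi)=\tfrac12D\big(p,p(\cdot+\delta)\big)=1-\int\frac{2p(\theta)p(\theta+\delta)}{p(\theta)+p(\theta+\delta)}\,d\theta .$$
By Cauchy–Schwarz, $\pi$ and its translate differ by at most $\sqrt{R_\delta(\pi)}$ on every set.

**Lemma A.6.** *Assume (U) and $J<\infty$. If $\pi$ has a density, then*
$$E\,R_\delta(\pi')\le R_\delta(\pi)+C\,\omega(\delta)\,w .$$

*Proof:* Let $g_\theta$ be the density of $y$ in state $\theta$. For states $\theta$ and $\theta'=\theta+\delta$, Cauchy–Schwarz gives
$$\big(A(\theta)-A(\theta')\big)^2=\Big(\int b\,d(P_\theta-P_{\theta'})\Big)^2\le D(\theta,\theta')\,(E_\theta b^2+E_{\theta'}b^2).$$
By (2) and (U),
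$$D(g_\theta,g_{\theta'})\le C\,\omega(\delta)\,(E_\theta b^2+E_{\theta'}b^2).\tag{8}$$

Write $p_1=p(\theta)$ and $p_2=p(\theta')$. When both are positive,
$$\frac{p_1p_2}{p_1+p_2}-\int\frac{p_1g_\theta\,p_2g_{\theta'}}{p_1g_\theta+p_2g_{\theta'}}\,dy
=\Big(\frac{p_1p_2}{p_1+p_2}\Big)^2\int\frac{(g_\theta-g_{\theta'})^2}{p_1g_\theta+p_2g_{\theta'}}\,dy .$$
After division by $p_1+p_2$, each side is the variance of the posterior probability in the test of $\theta$ against $\theta'$. The right side is at most $\min\{p_1,p_2\}\,D(g_\theta,g_{\theta'})$.

By Bayes' rule, $E\,R_\delta(\pi')-R_\delta(\pi)$ is twice the integral of the left side over $\theta$. Now use (8) and
$$\int\min\{p_1,p_2\}\,(E_\theta b^2+E_{\theta'}b^2)\,d\theta\le2w .\qquad∎$$

*Proof of Proposition 3:* Every $\pi_t$ has a density. Lemmas A.5 and A.6 give
$$E\,R_\delta(\pi_t)\le R_\delta(\pi_0)+C\,\omega(\delta)/\omega(\varepsilon_t).\tag{9}$$
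Translation is continuous in $L^1$, so $R_\delta(\pi_0)\to0$ as $\delta\to0$.

Fix an integer $k\ge1$ and $0<\eta\le1/(3k)$, and put $\delta=3\eta\varepsilon_t$. If $W$ is an interval of length $2\eta\varepsilon_t$, the translates $W+j\delta$, $0\le j<k$, are disjoint. Therefore
$$\pi_t(W)\le\frac1k+\frac1k\sum_{j<k}\sqrt{R_{j\delta}(\pi_t)} .$$
The right side does not depend on $W$. Moreover, $\omega(j\delta)\le(3k\eta)^\gamma\omega(\varepsilon_t)$. By (9) and Jensen's inequality,
$$\limsup_{t\to\infty}\ \sup_{\hat\theta}\ \Pr\{|\hat\theta-\theta|\le\eta\varepsilon_t\}\le\frac1k+C(3k\eta)^{\gamma/2}.$$
Let $\eta\to0$, and then let $k\to\infty$. ∎

*Proof of Corollary 1:* Parts 1 and 2 follow from Propositions 1–3 and inequality (2), with $\omega(\ell)=\ell^2$.

For part 3, a log-concave error gives monotone likelihood ratios, so $D^\uparrow=D$. Let
$$h(\ell)=-\log\int\sqrt{f(s)f(s-\ell)}\,ds .$$
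Marginals of log-concave functions are log-concave (Prékopa 1973), so $h$ is convex. Also $h(0)=0$, $h(\ell)>0$ for $\ell>0$, and $h$ is finite and continuous on some interval $[0,\ell_0]$ with $0<\ell_0\le1$. Hence $h(\ell)/\ell$ is nondecreasing.

Define $\omega$ as $h$ on $[0,\ell_0]$ and as $\ell\,h(\ell_0)/\ell_0$ on $[\ell_0,1]$, and normalize it so that $\omega(1)=1$. This is a modulus with $\gamma=1$, and $\omega\asymp2(1-e^{-h})=H^2$. Proposition 3 applies. Since $\omega(\ell)\le\ell$, equation (1) gives $\varepsilon_t\ge t^{-1/4}$.

If $H^2(f,f(\cdot-\ell))/\ell^2$ is bounded along a sequence $\ell\downarrow0$, then the difference quotients of $\sqrt f$ have a weak limit point in $L^2$, and the Fisher information is finite. So infinite Fisher information implies $\omega(\ell)/\ell^2\to\infty$. In that case $t\varepsilon_t^6=(\varepsilon_t^2/\omega(\varepsilon_t))^2\to0$. The converse follows from part 2. ∎

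The proof of Proposition 4 needs the shape of the average action. Let $\zeta=E|\theta-\mu|^3$.

**Lemma A.7.** *In a smooth model, for every belief and every $x\in[0,1]$:*

1. $|A'(x)|+|A''(x)|\le C\sigma^2$;
2. $A'(x)\ge c\sigma^2-C\sigma^4$;
3. $A'(\mu)=\rho(\mu)I(\mu)\sigma^2+O(\zeta)$.

*Proof:* Write $O^*(v)$ for a function of $s$ bounded in absolute value by $Ce^{CM(s)}v$. Let $f_\pi=\int f_\theta\,\pi(d\theta)$. Every ratio $f_\theta/f_{\theta'}$ lies in $[e^{-M},e^M]$. Thus $\partial_\theta^jf_\theta/f_\pi=O^*(1)$ for $j=0,1,2$. Functions that are $O^*(1)$ have uniformly bounded second moments under every $f_\pi$. These bounds also justify differentiation under the integral sign.

For a Lipschitz function $\varphi$ of the state,
$$E[\varphi\mid s]-E\varphi=\operatorname{Cov}_\pi\big(\varphi(\theta),\,f_\theta(s)/f_\pi(s)\big)=O^*(\sigma^2\operatorname{Lip}\varphi).\tag{10}$$

*Part 1.* Lemma A.1 gives $c\|b\|^2\le E\big[E[\xi\mid s]\,b\big]$. So $\|b\|\le C\sigma^2$ by (10). Now apply Cauchy–Schwarz to $A^{(j)}(x)=\int b\,\partial_x^jf_x\,d\nu$, for $j=1,2$.

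*An expansion of $A'$.* By part 1 and (10), the function $z$ in the proof of Lemma A.1 satisfies
$$z=E[\xi\mid s]-rEB+O^*(\sigma^4).$$
Since $|EB|\le\|b\|$, both $z$ and $b$ are $O^*(\sigma^2)$.

Put $v=-E\,U_{aa}(m,\theta)\in[c,C]$. At an interior action,
$$0=z+E[U_{aa}(m,\theta)\mid s]\,b+O(b^2),$$
so $vb=z+O^*(\sigma^4)$ by (10). The same holds at a boundary action, because there $|vb-z|\le C\le Cb^2$. Since $\int\partial_xf_x\,d\nu=0$,
$$vA'(x)=\operatorname{Cov}_{P_x}\big(E[\xi\mid s],\lambda(s,x)\big)+O(\sigma^4).\tag{11}$$

*Part 2.* For $s<s'$,
$$E[\xi\mid s']-E[\xi\mid s]=\iint_{\theta<\theta'}\big(\xi(\theta')-\xi(\theta)\big)\,
\frac{f_\theta(s)f_{\theta'}(s')-f_{\theta'}(s)f_\theta(s')}{f_\pi(s)f_\pi(s')}\,\pi(d\theta)\pi(d\theta').$$
By the inequality $e^u-1\ge u$, the fraction is at least
$$e^{-M(s)-M(s')}\int_\theta^{\theta'}\big(\lambda(s',x')-\lambda(s,x')\big)\,dx' .$$
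Define
$$\Gamma(x,x')=\iint_{s<s'}e^{-M(s)-M(s')}\big(\lambda(s',x')-\lambda(s,x')\big)\big(\lambda(s',x)-\lambda(s,x)\big)\,P_x(ds)P_x(ds').$$
This is a positive multiple of the covariance of two nondecreasing functions under a measure equivalent to $P_x$. Neither function is almost surely constant, because $I>0$. So $\Gamma>0$. By continuity, $\Gamma\ge c$ on $[0,1]^2$. The covariance in (11) is therefore at least
$$c\iint_{\theta<\theta'}(\theta'-\theta)^2\,\pi(d\theta)\pi(d\theta')=c\sigma^2 .$$

*Part 3.* Expand $\xi(\theta)$ and $f_\theta/f_\mu$ around $\mu$ in (10), and use $f_\mu/f_\pi=1+O^*(\sigma^2)$. Since $\sigma^3\le\zeta$, this gives
$$E[\xi\mid s]=U_{a\theta}(m,\mu)\,\lambda(s,\mu)\,\sigma^2+O^*(\zeta).$$
By (4), $m=a^*(\mu)+O(\sigma)$. Hence $U_{a\theta}(m,\mu)/v=\rho(\mu)+O(\sigma)$. Substitute into (11) with $x=\mu$. ∎

*Proof of Proposition 4:*

*Step 1: consistency.* A smooth model has monotone likelihood ratios. The derivative of $E_\theta\tanh s$ is $\operatorname{Cov}_{P_\theta}(\tanh s,\lambda(s,\theta))$, which is positive and continuous. The second argument in Proposition 1 thus gives (L) with $\omega(\ell)=\ell^2$. By Proposition 2, $E\sigma_t^2\to0$. As $\sigma_t^2$ is a nonnegative supermartingale, $\sigma_t\to0$ almost surely.

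Fix a state $\theta_0\in(0,1)$ conditionally on which $\sigma_t\to0$ almost surely. Almost every state qualifies. All probabilities below are conditional on $\theta_0$.

*Step 2: the likelihood.* For $\theta_0+x\in[0,1]$, let $d_k(x)=A_k(\theta_0+x)-A_k(\theta_0)$. The log-likelihood ratio of $\theta_0+x$ to $\theta_0$ is
$$L_t(x)=\sum_{k<t}\log\frac{n(u_k-d_k(x))}{n(u_k)}=V_t(x)-\sum_{k<t}\Lambda(d_k(x)).$$
Here $\Lambda(d)=E\log\big(n(u)/n(u-d)\big)$, and $V_t(x)$ is a martingale with $V_t(0)=0$.

The assumptions on $n$ give $|(\log n)'(u)|\le C(1+|u|)$. So $n'$ and $n''$ are integrable, with integral zero. It follows that $0<J<\infty$ and
$$\Lambda(d)=\tfrac12Jd^2+O(|d|^3).$$
Since $\Lambda$ is continuous and positive away from zero, $\Lambda(d)\ge cd^2$ for $|d|\le\operatorname{diam}X$.

Define
$$T_t=1+\sum_{k<t}\sigma_k^4,\qquad
\tau_t=J\sum_{k<t}A_k'(\theta_0)^2,\qquad
Z_t=V_t'(0)=-\sum_{k<t}A_k'(\theta_0)(\log n)'(u_k).$$
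The pair $(Z_t,V_t'')$ is a martingale in the Hilbert space $\mathbb R\times L^2[-\theta_0,1-\theta_0]$. By Lemma A.7(1), its increment in period $k$ has norm at most $C\sigma_k^2(1+|u_k|)$.

Divide this increment by $T_{k+1}^{0.55}$, which is known before $u_k$ is drawn. The resulting martingale is bounded in $L^2$, because $\sum_k\sigma_k^4/T_{k+1}^{1.1}\le10$. By Doob's inequality it is almost surely bounded. Summation by parts then gives
$$|Z_t|\le CT_t^{0.55},\qquad|V_t(x)-Z_tx|\le\|V_t''\|\,|x|^{3/2}\le CT_t^{0.55}|x|^{3/2}.\tag{12}$$
In (12) and in Step 3, constants may depend on the sample path.

If $T_t$ were bounded, $L_t$ would be uniformly bounded. The posterior densities would then be uniformly bounded, contradicting $\sigma_t\to0$. So $T_t\to\infty$.

*Step 3: the posterior.* By Lemma A.7, $c\sigma_k^2\le A_k'\le C\sigma_k^2$ on $[0,1]$ for all large $k$. Hence, for large $t$, we have $\tau_t\asymp T_t$ and
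$$\sum_{k<t}\Lambda(d_k(x))\ge cT_tx^2,\qquad\sum_{k<t}\Lambda(d_k(x))=\tfrac12\tau_tx^2+O(T_t|x|^3).$$
Combining these with (12) gives
$$L_t(x)=Z_tx-\tfrac12\tau_tx^2+o(1)\quad\text{uniformly for }|x|\le T_t^{-0.4},$$
$$L_t(x)\le-cT_t^{0.2}\quad\text{for }|x|>T_t^{-0.4}.$$

The quadratic has a nonnegative maximum at $Z_t/\tau_t=O(T_t^{-0.45})$, and its width is of order $T_t^{-0.5}$. The prior density is continuous and positive at $\theta_0$. Therefore the posterior distribution of $\sqrt{\tau_t}\,(x-Z_t/\tau_t)$ converges to $N(0,1)$, in total variation and in all absolute moments. In particular, almost surely,
$$\tau_t\sigma_t^2\to1,\qquad\zeta_t=O(\sigma_t^3),\qquad\sqrt{\tau_t}\,(\mu_t-\theta_0-Z_t/\tau_t)\to0.\tag{13}$$

*Step 4: the constant.* By (13), $\mu_t\to\theta_0$. Write $\rho=\rho(\theta_0)$ and $I=I(\theta_0)$. Parts 1 and 3 of Lemma A.7 give $A_t'(\theta_0)=(\rho I+o(1))/\tau_t$. Thus
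$$\tau_{t+1}-\tau_t=\frac{J\rho^2I^2+o(1)}{\tau_t^2}.$$
Since $\tau_t\to\infty$, it follows that $\tau_{t+1}^3-\tau_t^3\to3J\rho^2I^2$. Together with Step 3, this proves part 1.

The martingale $Z_t$ has cumulative conditional variance $\tau_t$, which is almost surely asymptotic to a deterministic sequence tending to infinity. Its increments are uniformly bounded predictable multiples of i.i.d. square-integrable variables, so the conditional Lindeberg condition holds. Under these two conditions, the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $Z_t/\sqrt{\tau_t}\Rightarrow N(0,1)$. With (13), this proves part 2.

Finally, Lemma A.7 gives
$$A_t(\theta_0)-\int A_t\,d\pi_t=(\rho I+o(1))\,\sigma_t^2(\theta_0-\mu_t)+O\big(\sigma_t^2(\theta_0-\mu_t)^2+\sigma_t^4\big).$$
Since $\sqrt t\,\rho I\sigma_t^3\to(3J)^{-1/2}$, part 3 follows from part 2. ∎

*Proof of Corollary 2:* By Cauchy–Schwarz, Lemma A.5 and (1),
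$$\frac1T\sum_{t<T}E|a_t-m_t|\le\Big(\frac{C}{T\omega(\varepsilon_T)}\Big)^{1/2}\le C\varepsilon_T\,\omega(\varepsilon_T)^{1/2}=o(\varepsilon_T).$$
It therefore suffices to prove the claim with $m_t$ in place of $a_t$.

By (4), (5) and (7), $E|m_t-a^*(\theta)|\le C\varepsilon_t$ for $t\ge1$. Equation (1) gives $\varepsilon_t\le\varepsilon_T\sqrt{T/t}$ for $t\le T$. Summing proves the upper bound.

For the lower bound, $(a^*)^{-1}(m_t)$ is an estimator available at date $T$ whenever $t<T$. Proposition 3 then gives $E|m_t-a^*(\theta)|\ge c\varepsilon_T$ for all $t<T$, once $T$ is large. ∎

*Proof of Proposition 5:* Keep the definition $A(\theta)=E_\theta a(s)$. Since $r=0$, each agent's problem is unchanged, so Lemmas A.1–A.3 hold. Lemma A.4 uses only that, given $\theta$, the observation $y$ has a density, mean $A(\theta)$ and bounded second moment. Thus Proposition 2 and Lemma A.5 hold. For Proposition 3, only (8) needs a new proof.

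Let $Q$ and $Q'$ be the distributions of the $N$ signals in states $\theta$ and $\theta'$. Squared Hellinger distance is subadditive over products, so $D(Q,Q')\le2N\,D(\theta,\theta')$. Let $\bar a$ be the average of the $N$ actions, and put $k_y=n(y-\bar a)-n(y-m)$. Then
$$\big(g_\theta(y)-g_{\theta'}(y)\big)^2=\Big(\int k_y\,d(Q-Q')\Big)^2\le D(Q,Q')\int k_y^2\,d(Q+Q').$$

Writing $k_y$ as an integral of $n'$ shows that $\int k_y^2/n(y-a)\,dy\le J^*(\bar a-m)^2$ for every $a\in X$. The density $g_\theta$ is a mixture of the densities $n(\cdot-a)$. By convexity, the same bound holds with $g_\theta(y)$ in the denominator. Finally, $\int(\bar a-m)^2\,dQ\le E_\theta b^2$, and likewise for $Q'$. Hence
$$D(g_\theta,g_{\theta'})\le2NJ^*\,D(\theta,\theta')\,(E_\theta b^2+E_{\theta'}b^2),$$
and (U) gives (8). ∎
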